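\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{From Visibility to Selection in Adaptive Architecture Search for IQP Born Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adaptive algorithms build an instantaneous quantum polynomial (IQP) Born machine by alternately training its angles and adding the candidate gate with the largest loss gradient.
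W\"olckert et al.\ characterized the visible candidates, which change the output distribution to first order at some choice of angles.
Their criterion leaves open whether such a gate has a gradient for a given target, whether it keeps one after training, and whether it is ever selected.
Here we answer these questions for every set of generators, under both the Kullback-Leibler divergence and the maximum mean discrepancy.
A visible candidate has a nonzero gradient for every target at almost all angles, and for almost every target at all stationary points where the Jacobian of the model has full rank.
For an open set of targets, it outranks every other gate at every global minimum of the loss.
We also show that the blind candidates in the span of the generators form, together with zero, a linear subspace that one Gaussian elimination computes.
Finally, one-qubit gates plus a perfect matching make the derivatives of all $2^n-1$ gates linearly independent at almost all angles, whereas a spanning tree can fail to do so at every angle.
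\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A quantum circuit Born machine is a generative model whose samples are the measurement outcomes of a parameterized quantum state \cite{liu}.
Instantaneous quantum polynomial (IQP) circuits are a popular choice for this state.
They can be trained on a classical computer \cite{recio}, although classical sampling from them is believed to be hard \cite{bremner}.

There are $2^n-1$ possible IQP gates on $n$ qubits, and a practical model uses few of them.
The ADAPT strategy \cite{grimsley} lets the loss make the choice.
It trains a seed circuit, scores each missing gate by the derivative of the loss at angle zero, adds the gate with the largest absolute score, and trains again.

W\"olckert et al.~\cite{woelckert} found that the generators of an IQP circuit can force a score to vanish identically.
They call such a candidate blind and any other candidate visible.
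Their main theorem says that the visible candidates are the sums of linearly independent sets of active generators of odd size.
This rules out the blind candidates, but it guarantees little for the visible ones.
It provides one expectation value and one choice of angles with a nonzero derivative.
The score combines all expectation values with weights set by the target, and it is evaluated at angles set by the training.
The authors point out that it may therefore still vanish.

In this work, we strengthen their theorem to a statement about the scores themselves.
No target cancels the score of a visible candidate on more than a null set of angles.
Trained angles are not generic, so we treat them separately and show that, for almost every target, the score is nonzero at every regular stationary point.
We then show that each visible candidate wins the round for an open set of targets, by any prescribed factor and at every global minimum.
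Blindness is thus the only obstruction to selection that depends on the generators alone.
We also replace the search over subsets in the original criterion by a closed form that is evaluated in polynomial time.

Section~\ref{sec:prelims} fixes the notation and Sec.~\ref{sec:related} discusses earlier work.
Section~\ref{sec:theory} states the main theorem and its consequences for seeds, and Sec.~\ref{sec:conclusion} lists what remains open.
The appendices contain all proofs and two examples that delimit the main theorem.

\section{Preliminaries}\label{sec:prelims}

\subsection{IQP circuits}

An active set is a nonempty set $\G\subseteq\F^n\setminus\{0\}$, and a candidate is a nonzero vector outside $\G$.
We write $m=|\G|$ and $W=\spn\G$, with spans and ranks of bitstrings taken over $\F$.
With $X^g=\bigotimes_iX^{g_i}$, the model is
\begin{equation}
    \psi_\theta=U_\theta|0\rangle,\qquad U_\theta=\prod_{g\in\G}\exp(\ii\theta_gX^g),
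\end{equation}
and $p_\theta(x)=|\psi_\theta(x)|^2$.
The angles range over a compact torus.
The distribution vanishes outside $W$, and it is uniform on $W$ when the angles are $\pi/4$ on a basis of $W$ and zero elsewhere.
We often use that a nonzero trigonometric polynomial vanishes only on a null set.
In particular, $p_\theta>0$ on $W$ for almost every $\theta$.

For any $t\neq0$, let $\partial_t$ be the derivative at $\varphi=0$ when $U_\theta$ is multiplied by $\exp(\ii\varphi X^t)$.
This covers active gates and candidates alike, and
\begin{equation}\label{eq:dp}
    \partial_tp_\theta(x)=-2\im\bigl[\overline{\psi_\theta(x)}\,\psi_\theta(x\oplus t)\bigr].
\end{equation}
These vectors lie in the space $H$ of real functions that are supported on $W$ and sum to zero.
For a frequency $a\in\F^n$, put $\hat u(a)=\sum_xu(x)(-1)^{a\cdot x}$, $C^a_\theta=\hat p_\theta(a)$ and $S^a=\{g\in\G\mid a\cdot g=1\}$.

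\begin{definition}[Visibility \cite{woelckert}]
    A candidate $s$ is visible if $\partial_sp_\theta\neq0$ for some $\theta$, and blind if not.
\end{definition}

\subsection{Loss functions}

The loss $L_q(\theta)$ for a target $q$ is either the Kullback-Leibler (KL) divergence or the squared maximum mean discrepancy (MMD) in its Fourier form \cite{rudolph,recio},
\begin{align}
    L_q(\theta)&=\sum_xq(x)\log\frac{q(x)}{p_\theta(x)},\\
    L_q(\theta)&=\sum_a\Lambda(a)\bigl(C^a_\theta-\hat q(a)\bigr)^2.
\end{align}
Here $\Lambda$ is any strictly positive probability distribution, which includes Gaussian kernels and their mixtures.
A target is a probability distribution on a set $\Omega$.
For the MMD we take $\Omega=\F^n$.
For the KL divergence we take $\Omega=W$, since any other target has infinite loss.
Open sets and null sets of targets refer to the simplex on $\Omega$.

The score of $t$ is $\partial_tL_q(\theta)$.
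For both losses,
\begin{equation}\label{eq:score}
    \partial_tL_q(\theta)=\langle p_\theta-q,\partial_tp_\theta\rangle_{p_\theta}
\end{equation}
for an inner product on $\mathbb{R}^\Omega$.
It is $\langle u,v\rangle_p=2\sum_a\Lambda(a)\hat u(a)\hat v(a)$ for the MMD.
For the KL divergence it is $\langle u,v\rangle_p=\sum_{x\in W}u(x)v(x)/p(x)$, provided that $p>0$ on $W$.

\begin{definition}[Regular stationary point]
    A point $\theta$ is stationary if $L_q(\theta)$ is finite and $\partial_gL_q(\theta)=0$ for all $g\in\G$.
    It is regular if the vectors $\partial_gp_\theta$ with $g\in\G$ are linearly independent.
\end{definition}

Regularity involves neither the target nor any candidate, and almost every $\theta$ is regular (Appendix~\ref{app:derivation}).

\section{Related work}\label{sec:related}

The closest work is Ref.~\cite{woelckert}.
Its Theorem~1 states that a candidate $s$ is visible if and only if $s=\bigoplus D$ for a linearly independent $D\subseteq\G$ of odd size, and also if and only if $a\cdot s=1$ and $s\in\spn S^a$ for some $a$.
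We use this result and call such a set $D$ a witness for $s$.
Following Shepherd~\cite{shepherd}, a set is affine if some linear functional equals one on all its elements.
Theorem~2 of Ref.~\cite{woelckert} confines a circuit grown from an affine seed to a hyperplane.
Its Theorem~3 shows that, for a non-affine set, each blind candidate in $W$ becomes visible after one suitable gate, which may depend on the candidate.

For gates already in the circuit, Shen et al.~\cite{shen} express the variance of $\partial_gC^a_\theta$ under uniform angles through the rank of $S^a$.
Our proof of the second statement of Theorem~\ref{thm:main} for the MMD extends this calculation to the score of a candidate.
Other initializations are analyzed in Refs.~\cite{lerch,deluca}.
These results concern random angles and do not apply at stationary points.

In quantum chemistry, pool gradients can be small or zero at optimized parameters far from the solution \cite{troughs,majland}.
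Pool completeness \cite{tang,shkolnikov} asks whether the pool operators and their commutators generate all directions.
Our Theorem~\ref{thm:joint} treats a related first-order question for output distributions.

The blocks used below are the connected components of a binary matroid, and their computation from a single basis is classical \cite{krogdahl,oxley}.
For two-body generators, a witness is a path of odd length, and path parity in undirected graphs has long been known to be tractable \cite{lapaugh}.
Our proof for general generators uses the shortest-path exchange argument familiar from matroid intersection.
The count of targets through normal spaces follows the treatment of distance functions in Morse theory \cite{milnor}.

\section{Selection of candidate gates}\label{sec:theory}

\subsection{Blind subspace}

Fix a basis $B\subseteq\G$ of $W$.
For $v\in W$, let $B(v)$ be the subset of $B$ with sum $v$, and let $\pi(v)=|B(v)|\bmod2$.
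The map $\pi$ is linear.
Form a graph on $\G$ by joining each $g\in\G\setminus B$ to the elements of $B(g)$, and call its connected components blocks.
The space $W$ is the direct sum of the spans of the blocks.
A block is affine exactly when $\pi$ equals one on it, because a functional that equals one on its basis elements agrees with $\pi$ on its span.

\begin{definition}[Blind subspace]
    Let $W_{\mathrm{aff}}$ be the span of the affine blocks.
    The blind subspace is
    \begin{equation}
        N(\G)=\{v\in W_{\mathrm{aff}}\mid\pi(v)=0\}.
    \end{equation}
\end{definition}

Gaussian elimination yields $B$, all sets $B(g)$ and the blocks in $O(n^2m)$ operations.
Testing a vector for membership in $W$ and in $N(\G)$ then takes $O(n^2)$ operations.

\subsection{Selection}

\begin{theorem}[Selection]\label{thm:main}
    Fix either loss and any active set $\G$.
    Each of the following statements holds if and only if the candidate $s$ is visible.
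    \begin{enumerate}
        \item The candidate lies in $W\setminus N(\G)$.
        \item For every target, the score of $s$ is nonzero at almost every $\theta$.
        \item For almost every target, the score of $s$ is nonzero at every regular stationary point.
        \item For every $\rho\geq1$ there is a nonempty open set of targets $q$ such that every global minimum $\theta$ of $L_q$ satisfies
        \begin{equation}\label{eq:wins}
            |\partial_sL_q(\theta)|>\rho\,|\partial_tL_q(\theta)|\quad\text{for all }t\notin\{0,s\}.
        \end{equation}
    \end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof.
There are finitely many active sets with span $W$, so one null set of targets serves for all of them in the third statement.
For any other target, in each round that ends at a regular stationary point, the candidates with nonzero score are precisely the visible ones.
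Regularity cannot be dropped, even at global minima (Example~\ref{ex:singular}).
The fourth statement needs no such hypothesis and holds for every pool that contains $s$.

The last two statements require more than $\partial_sp_\theta\neq0$.
By Eq.~\eqref{eq:score}, training makes the residual $p_\theta-q$ orthogonal to all active derivatives.
We have to show that $\partial_sp_\theta$ leaves their span, and that some residual favors it over all other gates.
Linear independence of all visible derivatives would separate $s$ from its competitors at a given point, but it can fail (Theorem~\ref{thm:joint}).
We instead place small angles on a smallest witness and much smaller angles on the remaining gates.
In this limit the competing derivatives either vanish or become independent.

For the MMD, the proof of the second statement is quantitative.
For uniform angles and every target,
\begin{equation}\label{eq:bound}
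    \mathbb{E}_\theta\bigl[(\partial_sL_q)^2\bigr]\geq16\sum_{\substack{a:\ a\cdot s=1\\ s\in\spn S^a}}\Lambda(a)^2\,8^{-\rk S^a}.
\end{equation}

The first statement shows that the gate in Theorem~3 of Ref.~\cite{woelckert} can be chosen once for all candidates.

\begin{corollary}[Simultaneous escape]\label{cor:escape}
    Let $\G$ be non-affine, and suppose that some candidate in $W$ is blind.
    Then there is a visible candidate $t$ such that every candidate in $W$ is visible for $\G\cup\{t\}$.
\end{corollary}

Indeed, the hypotheses give a non-affine block and an affine one.
Let $t$ be the sum of one basis element from each block.
It lies neither in $\G$ nor in $W_{\mathrm{aff}}$, so it is a visible candidate.
Adding it merges all blocks into a single non-affine block, and $N(\G\cup\{t\})=\{0\}$.

\subsection{Affine seeds}

For an affine seed, such as the layer of one-body gates, Ref.~\cite{woelckert} shows that growth by nonzero scores stays inside
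\begin{equation}
    P=\{v\in W\mid\pi(v)=1\}.
\end{equation}
Under the KL divergence we obtain the converse for an entire run, with no regularity hypothesis.

\begin{theorem}[Reachability]\label{thm:affine}
    Let $\G$ be affine and let the loss be the KL divergence.
    \begin{enumerate}
        \item For almost every target, for every active set $\G'$ with $\G\subseteq\G'\subseteq P$ and at each of its stationary points, the candidates with nonzero score are exactly those in $P\setminus\G'$.
        \item Let ADAPT use the pool of all gates, train by gradient flow and add one gate per round at angle zero.
        For every ordering of $P\setminus\G$, there is a nonempty open set of targets and initial angles for which it adds the gates in this order.
    \end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:affine}.
The circuits that the one-body seed reaches by nonzero scores are therefore all its extensions by gates of odd order, and no others.

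\subsection{Joint visibility}

Reference~\cite{woelckert} recommends the one-body layer together with the edges of a Chow-Liu spanning tree, because this seed has no blind candidate.
A stronger requirement is that no linear combination of gates is blind.
A leaf of a graph is a vertex of degree one, and we call two leaves siblings if they have the same neighbor.

\begin{theorem}[Joint visibility]\label{thm:joint}
    Let $\G$ contain all one-body gates.
    \begin{enumerate}
        \item If $\G$ contains the two-body gates of a matching that misses at most one qubit, then the $2^n-1$ vectors $\partial_tp_\theta$ with $t\neq0$ are linearly independent for almost every $\theta$.
        \item If the other gates of $\G$ are the edges of a graph with two disjoint pairs of sibling leaves, then these vectors are linearly dependent for every $\theta$.
    \end{enumerate}
\end{theorem}

Appendix~\ref{app:joint} contains the proof.
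In the first case the derivatives form a basis of $H$ at almost every $\theta$.
There the derivatives of the loss determine the target by Eq.~\eqref{eq:score}, and they all vanish only if $q=p_\theta$.
A seed of $n+\lfloor n/2\rfloor$ gates suffices for this.
In the second case, every $\theta$ with $p_\theta>0$ admits a target $q\neq p_\theta$ for which all of them vanish.
This includes a star with four leaves, although that tree has no blind candidate.

\section{Conclusion}\label{sec:conclusion}

Visibility was known to be necessary for a gate to receive a nonzero score.
We have shown that it is also sufficient, for every target at generic angles and for generic targets at all regular stationary points.
Every visible gate is the unique choice of a fully trained circuit on an open set of targets, and the visible gates are recognized by linear algebra over $\F$.

All results assume exact gradients.
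We give no lower bound on the size of the open sets or of the scores after training.
A particular dataset may lie in the exceptional null set, although an arbitrarily small perturbation with a density avoids it almost surely.
For non-affine seeds, Theorem~\ref{thm:main} settles each round separately, and we do not know whether a single target realizes any prescribed sequence of visible gates.
With unmeasured qubits, deciding visibility becomes NP-complete (Example~\ref{ex:hidden}).

\appendix

\section{Derivatives of the model}\label{app:derivation}

This appendix recalls known expansions \cite{nest,shen,woelckert} in the form that we need.
In the $X$ basis, $U_\theta$ is diagonal, $|0\rangle$ is the uniform superposition and $Z^a$ is a shift by $a$.
Hence, for uniform $z\in\F^n$,
\begin{equation}\label{eq:C}
    C^a_\theta=\mathbb{E}_z\exp\Bigl(2\ii\sum_{g\in S^a}\theta_g(-1)^{g\cdot z}\Bigr).
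\end{equation}
For $S\subseteq\G$ define
\begin{align}
    \Phi^t_S(\theta)&=\mathbb{E}_z\Bigl[(-1)^{t\cdot z}\exp\Bigl(\ii\sum_{g\in S}\theta_g(-1)^{g\cdot z}\Bigr)\Bigr]\nonumber\\
    &=\sum_{\substack{J\subseteq S\\ \bigoplus J=t}}\ii^{|J|}\prod_{g\in J}\sin\theta_g\prod_{g\in S\setminus J}\cos\theta_g.\label{eq:Phi}
\end{align}
Including the gate $t$ in Eq.~\eqref{eq:C} and differentiating gives
\begin{equation}\label{eq:dC}
    \partial_tC^a_\theta=\begin{cases}2\ii\,\Phi^t_{S^a}(2\theta)&\text{if }a\cdot t=1,\\0&\text{if }a\cdot t=0.\end{cases}
\end{equation}
In the first case, all sets $J$ in the sum have odd size.

Let $\delta_x$ be the point mass at $x$.
From $\psi_\theta=|0\rangle+\ii\sum_g\theta_g|g\rangle+O(|\theta|^2)$ and normalization, we get
\begin{equation}\label{eq:small}
    p_\theta=\delta_0+\sum_{g\in\G}\theta_g^2(\delta_g-\delta_0)+O(|\theta|^3).
\end{equation}
When all angles equal $\epsilon$, the matrix $(\partial_gp_\theta(h))_{g,h\in\G}$ is thus $2\epsilon I+O(\epsilon^2)$.
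Its determinant is a nonzero trigonometric polynomial, so almost every $\theta$ is regular.

\section{Proofs}\label{app:proofs}

\subsection{Two lemmas on a smallest witness}

Let $s$ be visible and let $D$ be a witness of minimal size.
Put $R=\G\setminus D$, and let $P_D$ be the set of sums of the odd subsets of $D$.
It contains $D$ and $s$ but not $0$.
Moreover,
\begin{equation}\label{eq:disjoint}
    P_D\cap R=\emptyset.
\end{equation}
For if $g\in R$ were the sum of an odd set $A\subseteq D$, then $|A|\geq3$, and $(D\setminus A)\cup\{g\}$ would be a smaller witness.

Write $\theta=(\alpha,\beta)$ for the angles on $D$ and on $R$.
At $\beta=0$, only sets $J\subseteq D$ contribute to Eq.~\eqref{eq:dC}, so
\begin{equation}\label{eq:vanish}
    \partial_tp_{(\alpha,0)}=0\quad\text{for all }t\notin P_D.
\end{equation}
This applies to every $t\in R$.
With $\one$ the all-ones vector, put $\theta^\epsilon=(\epsilon\one,0)$, and for $g\in R$ put
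\begin{equation}\label{eq:vg}
    v_g^\epsilon=\lim_{\eta\to0}\frac{\partial_gp_{(\epsilon\one,\eta\one)}}{\eta}=\sum_{h\in R}\partial_h\partial_gp_{\theta^\epsilon}.
\end{equation}

\begin{lemma}[Independence]\label{lem:frame}
    For all small $\epsilon>0$, the vectors $\partial_tp_{\theta^\epsilon}$ with $t\in P_D$ and $v^\epsilon_g$ with $g\in R$ are linearly independent.
    For almost every $\theta$, the vectors $\partial_tp_\theta$ with $t\in\G\cup\{s\}$ are linearly independent.
\end{lemma}

\begin{proof}
    Let $t=\bigoplus A$ with $A\subseteq D$ odd.
    By Eq.~\eqref{eq:dC}, $\partial_tC^a_{\theta^\epsilon}$ is zero unless $A\subseteq S^a$, and then it is $2\ii^{|A|+1}(2\epsilon)^{|A|}(1+o(1))$.
    As $\epsilon\to0$, the function $\epsilon^{-|A|}\partial_tC^a_{\theta^\epsilon}$ therefore tends to $2\ii^{|A|+1}\prod_{d\in A}(1-(-1)^{a\cdot d})$.
    Inverting the Fourier transform gives
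    \begin{equation}\label{eq:limit}
        \epsilon^{-|A|}\partial_tp_{\theta^\epsilon}\to\pm2\sum_{A'\subseteq A}(-1)^{|A'|}\delta_{\bigoplus A'}.
    \end{equation}
    By Eq.~\eqref{eq:small}, $v^\epsilon_g\to2(\delta_g-\delta_0)$.

    Restrict these limits to the points of $P_D$.
    The vectors in Eq.~\eqref{eq:limit} give a matrix that is triangular with respect to inclusion and has nonzero diagonal.
    The vectors $\delta_g-\delta_0$ vanish on $P_D$ by Eq.~\eqref{eq:disjoint}, and they are independent on $W$.
    All limits together are thus independent, which proves the first claim.

    By Eq.~\eqref{eq:vg}, the vectors $\partial_tp_\theta$ with $t\in P_D\cup R$ are then independent at $\theta=(\epsilon\one,\eta\one)$ for small $\eta>0$.
    Their Gram determinant is a nonzero trigonometric polynomial, and $P_D\cup R$ contains $\G\cup\{s\}$.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:fiber}
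    For all small $\epsilon>0$, the equation $p_\theta=p_{\theta^\epsilon}$ implies $\partial_tp_\theta=\pm\partial_tp_{\theta^\epsilon}$ for every $t\neq0$, with a sign that may depend on $t$.
\end{lemma}

\begin{proof}
    Let $\Gamma=\{\gamma\mid p_\gamma(0)=1\}$.
    For $\gamma\in\Gamma$, the unitary $U_\gamma$ has the eigenvector $|0\rangle$ and commutes with all $X^x$, so it is a global phase.
    Shifting $\theta$ by $-\gamma$ changes neither $p_\theta$ nor any $\partial_tp_\theta$.
    Since $p_\theta(0)=(\cos\epsilon)^{2|D|}$, compactness shows that the distance of $\theta$ from $\Gamma$ tends to zero with $\epsilon$, uniformly over the solutions $\theta$.
    We may thus assume that $\theta=(\alpha,\beta)=o(1)$, where all $o$-terms are uniform as $\epsilon\to0$.

    By Eq.~\eqref{eq:vanish}, the Taylor expansion in $\beta$ has no linear term.
    The Hessian is continuous and its value at the origin is given by Eq.~\eqref{eq:small}, so
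    \begin{equation}
        p_{(\alpha,\beta)}-p_{(\alpha,0)}=\sum_{g\in R}\beta_g^2(\delta_g-\delta_0)+o(|\beta|^2).
    \end{equation}
    With $y_d=\sin^2\alpha_d$, the distribution $p_{(\alpha,0)}$ gives the sum of $A\subseteq D$ the probability $\prod_{d\in A}y_d\prod_{d\in D\setminus A}(1-y_d)$.
    Its derivative with respect to $y_d$ is $\delta_d-\delta_0+o(1)$.
    For $w_d=y_d-\sin^2\epsilon$ we obtain
    \begin{equation}
        p_{(\alpha,0)}-p_{\theta^\epsilon}=\sum_{d\in D}w_d(\delta_d-\delta_0)+o(|w|).
    \end{equation}

    The two left-hand sides add to zero.
    Evaluation at the points of $\G$ gives $|w|+|\beta|^2=o(|w|+|\beta|^2)$.
    For small $\epsilon$ this forces $\beta=0$ and $w=0$, hence $\alpha_d=\pm\epsilon$.
    As $D$ is independent, some $a$ satisfies $a\cdot d=1$ for exactly those $d\in D$ with $\alpha_d=-\epsilon$.
    Then $\psi_\theta=Z^a\psi_{\theta^\epsilon}$, and Eq.~\eqref{eq:dp} gives the claim with the sign $(-1)^{a\cdot t}$.
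\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof for statement 1]
    A vector outside $W$ has no witness.
    Let $s\in N(\G)$ be the sum of an independent set $D\subseteq\G$.
    The elements of $D$ in any non-affine block sum to zero, so there are none.
    Hence $\pi$ equals one on $D$, and $|D|\equiv\pi(s)=0$ modulo two.
    Thus $s$ has no witness.

    Now let $s\in W\setminus N(\G)$.
    If $\pi(s)=1$, then $B(s)$ is a witness.
    If $\pi(s)=0$, then $B(s)$ meets a non-affine block.
    The graph therefore has a path $b_1,g_1,\dots,b_k,g_k$ with $b_i\in B$, $g_i\notin B$, $b_1\in B(s)$ and $\pi(g_k)=0$.
    Take a shortest path of this kind.
    Then $b_i\notin B(s)$ for $i>1$ and $\pi(g_i)=1$ for $i<k$.
    The path has no chord, so $b_i\in B(g_j)$ exactly for $j\in\{i-1,i\}$.

    Put $w=s\oplus g_1\oplus\dots\oplus g_k$.
    Each $b_i$ occurs in exactly two of the summands, so $b_i\notin B(w)$.
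    The coordinates of $g_1,\dots,g_k$ along $b_1,\dots,b_k$ form a triangular matrix with unit diagonal.
    Hence $D=\{g_1,\dots,g_k\}\cup B(w)$ is independent.
    It sums to $s$, and $|D|\equiv k+\pi(w)\equiv k+(k-1)$ is odd.
\end{proof}

\begin{proof}[Proof for statement 2]
    A blind candidate has score zero, so let $s$ be visible.

    We begin with the MMD.
    Square Eq.~\eqref{eq:C} and write the two independent samples as $z$ and $z\oplus b$ with uniform $b$.
    This gives
    \begin{equation}
        (C^a_\theta)^2=\mathbb{E}_{b,z}\exp\Bigl(4\ii\sum_{g\in S^a\setminus S^b}\theta_g(-1)^{g\cdot z}\Bigr).
    \end{equation}
    Including the gate $s$ and differentiating, we find
    \begin{equation}\label{eq:expansion}
        \partial_sL_q=4\ii\sum_{S\subseteq\G}\bigl[\mu_S\Phi^s_S(4\theta)-\nu_S\Phi^s_S(2\theta)\bigr].
    \end{equation}
    Here $\mu_S$ is the probability, for $a\sim\Lambda$ and uniform $b$, that $a\cdot s=1$, $b\cdot s=0$ and $S^a\setminus S^b=S$.
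    The number $\nu_S$ is the sum of $\Lambda(a)\hat q(a)$ over all $a$ with $a\cdot s=1$ and $S^a=S$.

    Only sets with $s\in\spn S$ contribute, and these are nonempty.
    The Fourier modes of $\Phi^s_S(k\theta)$ have entries $\pm k$ on $S$ and zero elsewhere, so the functions in Eq.~\eqref{eq:expansion} are pairwise orthogonal.
    By Eq.~\eqref{eq:Phi}, each is a sum of $2^{|S|-\rk S}$ orthogonal terms of squared norm $2^{-|S|}$.
    Consequently,
    \begin{equation}
        \mathbb{E}_\theta\bigl[(\partial_sL_q)^2\bigr]=16\sum_{S:\ s\in\spn S}2^{-\rk S}(\mu_S^2+\nu_S^2).
    \end{equation}
    A uniform $b$ is orthogonal to $S$, and hence to $s$, with probability $2^{-\rk S}$.
    Each $a$ with $a\cdot s=1$ and $S^a=S$ thus adds $\Lambda(a)2^{-\rk S}$ to $\mu_S$.
    This proves Eq.~\eqref{eq:bound}, whose sum is nonempty by Theorem~1 of Ref.~\cite{woelckert}.
    The score is therefore a nonzero trigonometric polynomial.

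    For the KL divergence, extend a witness $D$ to a basis $B'\subseteq\G$ of $W$, and let $x_b$ be the coordinates of $x$ in this basis.
    Take angles in $(0,\pi/2)$ on $B'$ and zero elsewhere.
    Then $\psi_\theta(x)=\prod_{b\in B'}(\cos\theta_b)^{1-x_b}(\ii\sin\theta_b)^{x_b}$, and Eq.~\eqref{eq:dp} yields
    \begin{equation}
        \partial_sL_q=2\sum_{x\in W}q(x)\im\prod_{d\in D}(\ii\tan\theta_d)^{1-2x_d}.
    \end{equation}
    The products are imaginary because $|D|$ is odd.
    The score is thus a Laurent polynomial in the tangents whose coefficients are, up to sign, twice the marginal probabilities of $(x_d)_{d\in D}$.
    These are not all zero.
    On the full torus, $\partial_sL_q\prod_{x\in W}p_\theta(x)$ is therefore a nonzero trigonometric polynomial.
\end{proof}

\begin{proof}[Proof for statement 3]
    Let $s$ be visible.
    We discard the boundary of the simplex, which is a null set.
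    Let $\Theta$ be the open set of regular points.
    For the KL divergence, we also require $p_\theta>0$ on $W$, which now holds at every point of finite loss.

    Put $M=|\Omega|-1$.
    For $\theta\in\Theta$, let $E_\theta$ be the space of functions on $\Omega$ that sum to zero and are orthogonal to all $\partial_gp_\theta$, $g\in\G$, under $\langle\cdot,\cdot\rangle_{p_\theta}$.
    It has dimension $M-m$.
    By Eq.~\eqref{eq:score}, $\theta$ is stationary for $q$ exactly when $q\in p_\theta+E_\theta$.
    Cover $\Theta$ by countably many charts on which $E_\theta$ has a smooth basis $u_i(\theta)$, and on each chart define
    \begin{equation}
        Q(\theta,y)=p_\theta+\sum_{i=1}^{M-m}y_iu_i(\theta).
    \end{equation}
    This is a smooth map from an open subset of $\mathbb{R}^M$ to the $M$-dimensional affine hull of the simplex.

    The score of $s$ at $\theta$ for the target $Q(\theta,y)$ is $-\sum_iy_i\langle u_i(\theta),\partial_sp_\theta\rangle_{p_\theta}$.
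    This linear form in $y$ is zero only if $\partial_sp_\theta$ lies in the span of the active derivatives.
    By Lemma~\ref{lem:frame}, that happens on a null set of $\theta$.
    By Fubini's theorem, the pairs $(\theta,y)$ with score zero form a null set.
    Its image under $Q$ is null, because $Q$ is smooth between spaces of equal dimension.
    The union of these images contains every remaining target with a regular stationary point at which the score vanishes.

    Conversely, let $s$ be blind.
    Take a regular $\theta$ with $p_\theta>0$ on $W$ and the target $q=p_\theta$.
    Then $\theta$ is stationary, and the Hessian of the loss is the invertible Gram matrix of the active derivatives.
    By the implicit function theorem, all nearby targets have a regular stationary point.
    The score of $s$ is zero there, so statement~3 fails.
\end{proof}

\begin{proof}[Proof for statement 4]
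    Equation~\eqref{eq:wins} implies a nonzero score and hence visibility.
    For the converse, let $s$ be visible and fix $\epsilon$ such that both lemmas apply.

    We first locate smooth points of the model $\mathcal{M}=\{p_\theta\}$.
    It is the image of a product of $m$ circles under a polynomial map, so it is compact and semialgebraic of dimension at most $m$.
    Every semialgebraic set is a finite disjoint union of semialgebraic smooth submanifolds $\mathcal{M}_i$, and $\dim(\overline{\mathcal{M}_i}\setminus\mathcal{M}_i)<\dim\mathcal{M}_i$ (see Secs.~2.8 and 2.9 of Ref.~\cite{bcr}).
    Outside a semialgebraic set of dimension below $m$, the model is therefore locally a smooth $m$-dimensional submanifold.
    Call $\theta$ good if it is regular, $p_\theta>0$ on $W$ and $p_\theta$ lies outside this exceptional set.
    Good points are dense, because an immersion cannot map an open subset of $\mathbb{R}^m$ into a set of smaller dimension.
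    At a good point, the active derivatives span the tangent space of $\mathcal{M}$.

    Next we construct a functional that favors $s$.
    Let $\eta_j\downarrow0$, and choose a good point $\theta^{(j)}$ within distance $\eta_j^2$ of $(\epsilon\one,\eta_j\one)$.
    The family
    \begin{equation}
        \{\partial_tp_{\theta^{(j)}}\}_{t\in P_D}\cup\{\eta_j^{-1}\partial_gp_{\theta^{(j)}}\}_{g\in R}
    \end{equation}
    converges to the independent family of Lemma~\ref{lem:frame}.
    For large $j$, let $F_j$ be the linear functional on $H$ of least Euclidean norm that is one on $\partial_sp_{\theta^{(j)}}$ and zero on all other members.
    The Gram matrices converge to an invertible matrix, so $F_j$ converges to some $F$.
    Together with Eq.~\eqref{eq:vanish}, this gives $F(\partial_sp_{\theta^\epsilon})=1$ and $F(\partial_tp_{\theta^\epsilon})=0$ for all $t\neq s$.

    For large $j$, every $\theta$ with $p_\theta=p_{\theta^{(j)}}$ satisfies
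    \begin{equation}\label{eq:Fwins}
        |F_j(\partial_sp_\theta)|>\rho\,|F_j(\partial_tp_\theta)|\quad\text{for all }t\notin\{0,s\}.
    \end{equation}
    Otherwise a subsequence of counterexamples with a common $t$ converges to a point $\theta$ with $p_\theta=p_{\theta^\epsilon}$.
    By Lemma~\ref{lem:fiber}, the left side then tends to one and the right side to zero, a contradiction.
    Fix such a $j$, and write $p^*=p_{\theta^{(j)}}$ and $F^*=F_j$.

    We now turn $F^*$ into a target.
    It annihilates the tangent space of $\mathcal{M}$ at $p^*$, so there is a constant $\kappa$ with
    \begin{equation}\label{eq:quadratic}
        |F^*(p-p^*)|\leq\kappa\,|p-p^*|^2\quad\text{for all }p\in\mathcal{M}.
    \end{equation}
    This follows from smoothness near $p^*$ and from boundedness elsewhere.
    Choose $r\in H$ with $\langle r,u\rangle_{p^*}=F^*(u)$ for all $u\in H$, and put $q=p^*-\tau r$.
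    For small $\tau>0$, this is a distribution on $W$ with $q\geq p^*/2$.

    As a function of a distribution $p$ on $W$, the loss has derivative $\tau F^*$ at $p^*$.
    It is strongly convex with a constant independent of $\tau$.
    For the MMD this follows from $\Lambda>0$, and for the KL divergence from the diagonal Hessian $q/p^2\geq p^*/2$.
    Equation~\eqref{eq:quadratic} thus gives a $c>0$, independent of $\tau$, with
    \begin{equation}
        L_q(\theta)-L_q(\theta^{(j)})\geq(c-\tau\kappa)\,|p_\theta-p^*|^2
    \end{equation}
    for all $\theta$.
    Fix $\tau$ with $\tau\kappa<c$.
    The global minima are then exactly the points with $p_\theta=p^*$.
    At each of them the scores are $\tau F^*(\partial_tp_\theta)$, so Eq.~\eqref{eq:Fwins} gives Eq.~\eqref{eq:wins}.

    Finally, suppose that targets $q_k\to q$ have global minima $\vartheta_k$ that violate Eq.~\eqref{eq:wins}.
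    Pass to a subsequence with $\vartheta_k\to\vartheta$.
    Both losses are jointly lower semicontinuous, so
    \begin{equation}
        L_q(\vartheta)\leq\liminf_kL_{q_k}(\vartheta_k)\leq\lim_kL_{q_k}(\theta^{(j)})=L_q(\theta^{(j)}).
    \end{equation}
    Hence $p_\vartheta=p^*$.
    The scores are continuous at $(q,\vartheta)$ because $p^*>0$ on $W$, so the strict inequalities hold for large $k$, a contradiction.
    Equation~\eqref{eq:wins} therefore holds on a neighborhood of $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

\begin{proof}
    Consider the circuit with all gates of $P$, which contains every $\G'$ by setting angles to zero.
    Its amplitude $\psi_\theta(x)$ is real for $\pi(x)=0$ and imaginary for $\pi(x)=1$.
    For $t\in P$, the bracket in Eq.~\eqref{eq:dp} is thus imaginary.
    If $p_\theta>0$ on $W$ and $t,t'\in P$, it follows that
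    \begin{align}
        \langle\partial_tp_\theta,\partial_{t'}p_\theta\rangle_{p_\theta}&=4\sum_{x\in W}\overline{\psi_\theta(x\oplus t)}\,\psi_\theta(x\oplus t')\nonumber\\
        &=4\langle0|X^{t\oplus t'}|0\rangle.\label{eq:fisher}
    \end{align}
    This Gram matrix is $4I$.
    In other words, the classical Fisher matrix attains the quantum Fisher matrix, which is constant for commuting generators \cite{bowles}.
    For a positive target, every stationary point of every $\G'$ is therefore regular.
    The visible candidates of $\G'$ form the set $P\setminus\G'$, and the first claim follows from Theorem~\ref{thm:main}.

    Let $s_1,\dots,s_k$ be an ordering of $P\setminus\G$.
    Define $v\in\mathbb{R}^P$ by $v_{s_i}=k+1-i$ and $v_g=0$ for $g\in\G$.
    Choose $\theta^0$ supported on $\G$ with $p_{\theta^0}>0$ on $W$.
    For small $\tau>0$, take any target within $\tau^2$ of $p_{\theta^0+\tau v}$ and any initial seed angles within $\tau$ of $\theta^0$.
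    By Eq.~\eqref{eq:fisher}, the Hessian of the loss in all angles of $P$ lies between $2I$ and $6I$ on a ball around $\theta^0$ whose radius is independent of $\tau$.
    On this ball, $L_q(\theta)\geq|\theta-\theta^0-\tau v|^2-O(\tau^2)$.
    The initial loss is $O(\tau^2)$, and neither gradient flow nor adding a gate increases it.
    The whole run therefore stays within $O(\tau)$ of $\theta^0$, where
    \begin{equation}
        \nabla L_q(\theta)=4(\theta-\theta^0-\tau v)+O(\tau^2).
    \end{equation}
    Until $s_i$ is added, its score is $-4\tau(k+1-i)+O(\tau^2)$, while gates outside $P$ have score zero.
    For small $\tau$, the gates enter in the prescribed order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

\begin{proof}
    For the first claim, one point with independent derivatives suffices.
    We set all angles outside the one-body layer and the matching to zero.

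    If $\psi=\psi_\theta$ has no zero entry, define $T_{x,t}=\psi(x\oplus t)/\psi(x)$ for $x,t\in\F^n$.
    Then $T=\operatorname{diag}(\psi)^{-1}U_\theta$, and
    \begin{equation}
        K=\overline{T}^{\,-1}T=\overline{U_\theta}^{\,-1}\operatorname{diag}(\overline\psi/\psi)\,U_\theta
    \end{equation}
    is unitary.
    Its eigenspaces for $1$ and $-1$ are the kernels of the entrywise parts $\im T$ and $\re T$.
    Column $0$ of $\im T$ vanishes, and column $t\neq0$ is $-\partial_tp_\theta/(2p_\theta)$.
    We therefore need $1$ to be a simple eigenvalue of $K$.
    For circuits on disjoint qubits, $K$ is the tensor product of their matrices.
    On one qubit, the two columns of $T$ are real and imaginary, so $K=Z$.

    Call $K$ admissible if $1$ is a simple eigenvalue and $-1$ is not an eigenvalue.
    Consider two qubits with the three generators $g_1,g_2,g_3$ and angles in $(0,\pi/4)$.
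    All four amplitudes have nonzero real part.
    Each nonzero $a$ is orthogonal to exactly one generator $g_k$, and with $\{i,j,k\}=\{1,2,3\}$,
    \begin{align}
        C^a_\theta&=\cos2\theta_i\cos2\theta_j,\label{eq:triangle}\\
        \langle\psi|Z^aX^{g_k}|\psi\rangle&=-\sin2\theta_i\sin2\theta_j.
    \end{align}
    The three functions in Eq.~\eqref{eq:triangle} have the Jacobian determinant $\pm2\prod_i\sin4\theta_i\neq0$, so $1$ is simple.
    The Fourier transform of $\operatorname{diag}(p_\theta)\re T$ has the entries $\re\langle\psi|Z^aX^t|\psi\rangle$, which vanish for $a\cdot t=1$.
    Its row $a=0$ is the unit vector at $t=0$.
    Outside column $0$, each other row has exactly one nonzero entry, and these lie in distinct columns.
    Hence $\re T$ is invertible and $K$ is admissible.
    As the two-body angle tends to zero, $K$ tends to $Z\otimes Z$.

    We add the pairs of the matching one at a time.
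    Let $K_1$ be admissible, and let $\gamma>0$ be the distance of its eigenvalues other than $1$ from $\{1,-1\}$.
    For the next pair, choose an admissible $K_2$ with spectrum within $\gamma/2$ of $\{1,-1\}$.
    If eigenvalues satisfy $\lambda_1\lambda_2=\pm1$, then $\lambda_1$ lies within $\gamma/2$ of $\{1,-1\}$.
    This forces $\lambda_1=1$ and then $\lambda_2=1$, so $K_1\otimes K_2$ is admissible.
    An unmatched qubit contributes a last factor $Z$, which keeps the eigenvalue $1$ simple.

    For the second claim, let $i$ be a leaf with neighbor $c$.
    Moving $Z_i$ through the circuit gives
    \begin{align}
        Z_i\psi&=e^{-2\ii\theta_iX_i}e^{-2\ii\theta_{ic}X_iX_c}\psi\nonumber\\
        &=(\xi_i-\zeta_iX_c-\ii f_i)\psi,
    \end{align}
    where $\xi_i=\cos2\theta_i\cos2\theta_{ic}$, $\zeta_i=\sin2\theta_i\sin2\theta_{ic}$ and
    \begin{equation}
        f_i=X_i(\sin2\theta_i\cos2\theta_{ic}+\cos2\theta_i\sin2\theta_{ic}X_c).
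    \end{equation}
    For siblings $i$ and $j$, put $h=\zeta_j(Z_i-\xi_i)-\zeta_i(Z_j-\xi_j)$ and $f=\zeta_if_j-\zeta_jf_i$.
    The terms $\zeta_i\zeta_jX_c$ cancel, so $h\psi=\ii f\psi$.
    The second pair gives $h'\psi=\ii f'\psi$ in the same way.
    The operators $h$ and $f'$ act on disjoint qubits, so $ff'\psi=-hh'\psi$.

    Expand $ff'=\sum_{t\neq0}c_tX^t$.
    The coefficients are real, and for almost every $\theta$ they are not all zero.
    Since $hh'$ is real and diagonal, Eq.~\eqref{eq:dp} gives $\sum_tc_t\partial_tp_\theta=0$.
    The Gram determinant of the derivatives thus vanishes almost everywhere, and by continuity everywhere.
\end{proof}

\section{Examples that delimit the main theorem}\label{app:examples}

\begin{example}[Training into a singular point]\label{ex:singular}
    Let $n=3$ and $\G=\{e_1,e_2,e_3,e_1\oplus e_2\}$ with unit vectors $e_i$, and use the KL divergence.
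    The only odd subset of $\G$ with sum $s=e_1\oplus e_3$ is the witness $\{e_1\oplus e_2,e_2,e_3\}$.
    Hence $s$ is visible, and $\partial_sp_\theta$ has the factor $\sin2\theta_{12}$.
    By Eq.~\eqref{eq:triangle}, the model obeys
    \begin{equation}
        C^{100}_\theta C^{010}_\theta=C^{110}_\theta\cos^22\theta_{12}.
    \end{equation}
    Let $q_0$ be the model with one-body angles $\pi/8$ and $\theta_{12}=0$.
    The targets near $q_0$ with $\hat q(100)\hat q(010)>\hat q(110)$ form a nonempty open set, and the model cannot match their marginal on the first two bits.

    At a global minimum, $p_\theta$ is close to $q_0$.
    Then $\cos^22\theta_{12}$ is close to one, and $\cos^22\theta_1$ and $\cos^22\theta_2$ are close to $1/2$.
    Up to a constant, the loss is the sum of the divergences on the first two bits and on the third.
    If $\sin2\theta_{12}\neq0$, the Jacobian of Eq.~\eqref{eq:triangle} is invertible, and stationarity forces the two-bit marginals to agree, which is impossible.
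    So $\sin2\theta_{12}=0$, and the visible candidate $s$ has score zero at every global minimum for an open set of targets.
\end{example}

\begin{example}[Unmeasured qubits]\label{ex:hidden}
    Suppose that only some qubits are measured, and call $s$ visible if it changes their marginal to first order at some $\theta$.
    The terms in Eq.~\eqref{eq:Phi} are orthogonal.
    By Eq.~\eqref{eq:dC}, visibility therefore means that $a\cdot s=1$ and $s\in\spn S^a$ for some $a$ supported on the measured qubits.
    This condition is in NP, and we reduce satisfiability to it.

    For a formula with variables $x_1,\dots,x_l$ and $k$ clauses, take measured qubits with unit vectors $e_0,\dots,e_l$ and unmeasured qubits with unit vectors $h_1,\dots,h_k$.
    Put $h_0=0$, $v(x_i)=e_i$ and $v(\neg x_i)=e_0\oplus e_i$.
    The active gates are $e_0$, the vectors $v(\lambda)$ for all literals $\lambda$, and $h_{j-1}\oplus h_j\oplus v(\lambda)$ for each literal $\lambda$ of clause $j$.
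    The candidate is $s=e_0\oplus h_k$.

    The condition $a\cdot s=1$ says that $a_0=1$.
    Then $a\cdot v(\lambda)=1$ exactly for the literals that are true under the assignment $x_i=a_i$.
    If every clause is satisfied, $\spn S^a$ contains $e_0$ and every $h_{j-1}\oplus h_j$, and hence $s$.
    If clause $j$ fails, the sum of the coordinates along $h_j,\dots,h_k$ vanishes on $S^a$ but not on $s$.
    Deciding visibility is thus NP-complete, even for a two-body candidate and active gates on at most four qubits.
\end{example}

\end{document}
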